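# Prescribed and random switching near the Rock-Scissors-Paper network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider replicator learning in the two-player Rock-Scissors-Paper game with tie payoffs $\epsilon_x,\epsilon_y$. Some paths on its heteroclinic network are known not to be followed. We prove that chaotic switching nevertheless occurs whenever $\epsilon_x+\epsilon_y>0$. Trajectories converge to the whole network while winding around six squares in turn, and the numbers of windings can be prescribed, subject to explicit and asymptotically sharp bounds on their ratios. The initial conditions that converge aperiodically have full Hausdorff dimension. For an explicit open set of payoffs they have positive Lebesgue measure, and the ratios of successive winding numbers have the statistics of independent random variables.

**JEL classification:** C72, C73, D83
**Keywords:** replicator dynamics, heteroclinic network, switching, chaos

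## 1 Introduction

When learning in a game fails to converge, one would like to know which sequences of play take the place of equilibrium. A basic example is the two-player Rock-Scissors-Paper (RSP) game under replicator dynamics, in which Sato *et al.* [11, 12] observed irregular play numerically. The nine pure strategy profiles are the nodes of a heteroclinic network, and sequences of play are paths on it. The main theorem of Aguiar and Castro [1, Theorems 4.5 and 5.2] asserts that every infinite path is followed by nearby trajectories.

That assertion is too strong. Olszowiec [8] found short paths that are never followed. Castro and Garrido-da-Silva [4] found such an obstruction for a wide class of networks with real eigenvalues, and inferred that chaos must be sought away from these networks. The known positive results on infinite paths in the RSP game concern its elementary cycles, whose stability is studied in [8] and by Garrido-da-Silva and Castro [5]. The latter conjecture that play mixing these cycles has no kind of stability. For other networks with real eigenvalues, aperiodic convergence has been seen numerically, for instance by Postlethwaite and Dawes [10]. Bick and Lohse [3] ask how many points can converge to a network in this way.

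We give a correct form of the theorem of [1] and measure the set of initial conditions involved. For every $\epsilon_x+\epsilon_y>0$ we describe an explicit family of infinite paths that are followed (Theorem 5.3). It contains full shifts on arbitrarily many symbols. The trajectories converge to the network and accumulate on all of it, and their initial conditions have Hausdorff dimension four (Theorem 5.5). Our main result, Theorem 5.6, shows that for an open set of payoffs, including $\epsilon_x=\epsilon_y=1/3$, *a set of positive Lebesgue measure* converges to the network along random paths. Thus chaotic switching is observable arbitrarily near this network, although all its eigenvalues are real.

The closest earlier work is that of van Strien and Sparrow [13] on fictitious play in a family of games generalising Shapley's. They show that players can dither between two actions for approximately prescribed numbers of moves, if successive ratios lie in a certain interval. They liken this to a random walk, report numerical evidence of chaos for typical initial conditions, and ask about the replicator dynamics. The mechanism in section 4 is a version of theirs. The chain of six invariant squares in the RSP game appears in [8]. Olszowiec and Turaev [9] study it through scattering maps, numerically and in a model problem.

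The piecewise linear approximation near an edge network is also known: see Alishah *et al.* [2], who use it to find horseshoes in some Hamiltonian replicator equations. Our winding numbers are unbounded, so we need an exponentially accurate version. We then construct trajectories by integrating backwards from infinite time, as one does for wave operators in scattering theory.

Section 2 fixes notation and section 3 introduces the paths. In section 4 we study the piecewise linear model. Section 5 transfers the results to the replicator equations and contains the theorems. Section 6 records what remains open.

## 2 Preliminary results and notation

**The game.** Label the actions by $\mathbb Z_3$, with $R=0$, $P=1$, $S=2$, so that $i+1$ beats $i$. A win pays $1$, a defeat pays $-1$, and a tie pays $\epsilon_x,\epsilon_y\in(-1,1)$ to players $X,Y$. After adding a constant and rescaling time, a win pays $1$, a defeat pays $0$, and the ties pay
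$$a=\tfrac12(1+\epsilon_x),\qquad b=\tfrac12(1+\epsilon_y).$$
With $A,B$ the resulting payoff matrices, the dynamics are
$$\dot x_i=x_i[(Ay)_i-x^TAy],\qquad \dot y_j=y_j[(Bx)_j-y^TBx].\tag{1}$$
The network $\Sigma$ consists of the 9 vertices (*nodes*) and 18 edges (*connections*) of the product of simplices. Along each connection one player moves to a better reply.

We write $\bar a=1-a$ and $s^\pm=\max(\pm s,0)$. The positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on $a,b$ unless we say otherwise.

**Scores.** In the interior put $x_i=e^{u_i}/\sum_l e^{u_l}$ and $y_j=e^{v_j}/\sum_l e^{v_l}$, with $u,v\in\mathbb R^3/\mathbb R(1,1,1)$. Then (1) becomes
$$\dot u=Ay,\qquad \dot v=Bx,\tag{2}$$
which is divergence free, as is well known [6].

The *chamber* of the node $(i,j)$ is the set where $u_i=\max u$ and $v_j=\max v$. The four *gaps* $u_i-u_{i'}$ and $v_j-v_{j'}$, with $i'\ne i$ and $j'\ne j$, are linear coordinates on it. The chambers at the two ends of a connection $\gamma$ share a *wall* $\Pi_\gamma$, on which one gap vanishes and the other three are positive. The least of these three is the *depth* of a point of the wall.

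If three gaps are at least $L$, the state is within $Ce^{-L}$ of the connection associated with the fourth. Conversely, within a small distance $\eta$ of $\Sigma$, three gaps are at least $\log(1/(3\eta))$.

**Switching.** A *path* is a sequence $(\gamma_m)$ of consecutive connections. An interior trajectory *$\eta$-follows* it if there are times $t_0<t_1<\cdots$ such that:

- at time $t_m$ the trajectory is on $\Pi_{\gamma_m}$;
- on $(t_m,t_{m+1})$ it is in the open chamber of the node between $\gamma_m$ and $\gamma_{m+1}$, and within $\eta$ of $\gamma_m\cup\gamma_{m+1}$.

The path is *followed* if such a trajectory exists for every $\eta>0$. This is the notion of [1], with the order of the visits made explicit.

**Broken lines.** In the chamber of a node $\xi$, replace the right-hand side of (2) by its value $f_\xi$ at that node. We call the resulting orbits *broken lines*. Every gap changes at a nonzero constant rate, namely a payoff difference.

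A broken line is *regular* as long as it leaves chambers only through walls. The walls it crosses then define a path, its *itinerary*. The map from one wall to the next is an invertible linear map $P$, the projection along $f_\xi$. A positive multiple of a broken line is a broken line with the same itinerary.

**Dimension.** We write $\dim$ for Hausdorff dimension. We use the mass distribution principle and the following consequence of [7, Theorem 7.7]. If $K\subset\mathbb R^2\times\mathbb R$ has slices of dimension at least $d>0$ over every point of a square, then $\dim K\ge 2+d$.

## 3 Winding paths in the Rock-Scissors-Paper game

Our paths are divided into *stages* $k=0,1,2,\dots$. The *first player* of stage $k$ is $X$ if $k$ is even and $Y$ if $k$ is odd. Let $[i,j]_k$ be the node at which the first player plays $k+i$ and the second plays $k+j$. Thus $[i,j]_{k+1}=[j+1,i+1]_k$. Dropping the subscript $k$ on nodes, define
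$$\begin{array}{ll}
E_k:&[0,2]\to[0,1],\\
Q_k:&[0,1]\to[1,1]\to[1,2]\to[0,2]\to[0,1],\\
F_k^1:&[0,1]\to[1,1]\to[2,1]\to[2,2]\to[0,2]\to[0,1],\\
F_k^2:&[0,1]\to[1,1]\to[1,2]\to[2,2]\to[0,2]\to[0,1],
\end{array}$$
and let $F_k^0$ be empty. In these labels $E_{k+1}$ is $[0,1]\to[2,1]$.

The square $Q_k$ contains a move from defeat to tie, one from tie to win, and one from defeat to win. As $k$ runs through $\mathbb Z_6$, each of these is made by each player against each action. Hence the six squares cover $\Sigma$.

**Definition 3.1.** *The winding path with code $(n_k,\sigma_k)_k$, where $n_k\ge1$ and $\sigma_k\in\{0,1,2\}$, is*
$$E_0\;Q_0^{n_0}F_0^{\sigma_0}E_1\;Q_1^{n_1}F_1^{\sigma_1}E_2\cdots .$$
*The code may be finite or infinite.*

The path determines its code.

Let $\alpha,\beta$ be the tie payoffs of the first and second player. So $(\alpha,\beta)=(a,b)$ for even $k$ and $(b,a)$ for odd $k$. Put
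$$\kappa_k=\frac{(1+\alpha)\,\bar\alpha\beta}{(1+\bar\alpha)\,\alpha\bar\beta},\qquad
\lambda=\kappa_0\kappa_1=\frac{(1+a)(1+b)}{(1+\bar a)(1+\bar b)}=\frac{(3+\epsilon_x)(3+\epsilon_y)}{(3-\epsilon_x)(3-\epsilon_y)}.$$
The sign of $\lambda-1$ is that of $\epsilon_x+\epsilon_y$.

Divide $[0,1]$ into consecutive closed intervals $\Theta_k^0,\Theta_k^1,\Theta_k^2$ with lengths in the proportion
$$(1-\alpha\bar\alpha)\bar\beta\;:\;\bar\alpha\;:\;\alpha^2 .$$
Let $\rho_k$ be the function that is affine on each of them and takes the values
$$\bar\alpha,\quad 1/\alpha,\quad \beta/\bar\beta,\quad\bar\alpha$$
at their four successive endpoints. Finally set
$$I_k^\sigma=\{\kappa_k/\rho_k(\theta):\theta\in\Theta_k^\sigma\},\qquad
\chi=\int_0^1\log\big(\rho_0(\theta)\rho_1(\theta)\big)\,d\theta .$$

**Definition 3.2.** *A code is $(\zeta,N)$-admissible if all $n_k\ge N$ and, whenever $n_{k+1}$ is defined, the interval with centre $n_{k+1}/n_k$ and radius $\zeta$ lies in $I_k^{\sigma_k}$.*

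**Lemma 3.3.** *Let $\epsilon_x+\epsilon_y>0$. There are $t,\zeta>0$ such that, for every $N$ and all large $n$, every code with*
$$\sigma_k=2,\qquad n\le n_{2j}\le(1+\zeta)n,\qquad tn\le n_{2j+1}\le(1+\zeta)tn\tag{3}$$
*is $(\zeta,N)$-admissible.*

*Proof.* We have $a>\bar b$ and $b>\bar a$. Hence $I_0^2=\kappa_0[\bar b/b,1/\bar a]$ and $I_1^2=\kappa_1[\bar a/a,1/\bar b]$ have nonempty interiors. The product of their right endpoints is $\lambda/(\bar a\bar b)>1$. The product of their left endpoints is
$$\frac{(1+1/a)(1+1/b)}{(1+1/\bar b)(1+1/\bar a)}<1 .$$
So some $t$ in the interior of $I_0^2$ has $1/t$ in the interior of $I_1^2$. Take $\zeta$ small. □

## 4 Dynamics of the broken lines

### 4.1 Switching from one square to the next

In stage $k$, let $u_i$ and $v_i$ denote the scores of action $k+i$ for the first and second player. On $\Pi_{E_k}$, where $v_1=v_2$, we use the coordinates
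$$r=u_0-u_1>0,\qquad z=u_1-u_2,\qquad w=v_1-v_0>0,$$
and we put
$$\phi=\frac{z+\alpha r}{Z_k\,r},\qquad Z_k=\frac{(1-\alpha\bar\alpha)(1+\bar\beta)}{\alpha\bar\beta}.$$
Write $\phi=n+\theta$ with $n\in\mathbb Z$ and $0\le\theta<1$. Let $\delta$ be the distance from $\theta$ to the set of endpoints of the $\Theta_k^\sigma$.

**Proposition 4.1.** *There are constants $N_0$ and $C_0\ge2$ with the following property. Consider a point of $\Pi_{E_k}$ with $n\ge N_0$. If $\delta=0$, its broken line ceases to be regular before reaching $\Pi_{E_{k+1}}$. If $\delta>0$ and $\theta\in\Theta_k^\sigma$, its itinerary begins with $E_kQ_k^nF_k^\sigma E_{k+1}$, and all these crossings have depth at least $c\min(w,r\delta)$. The last crossing has stage $k+1$ coordinates*
$$r'=\rho_k(\theta)\,r,\qquad \phi'=\frac{\kappa_k n}{\rho_k(\theta)}+O\Big(1+\frac wr\Big),\qquad c\,r\delta\le w'\le C_0r'.$$

*Proof.* Along the broken line, consider $z=u_1-u_2$ and $w=v_1-v_0$ as functions of time, together with
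$$s=(s_1,s_2)=\big(\max(u_1,u_2)-u_0,\;v_2-v_1\big).$$
While $w>0$, the leading action of the second player is $1$ or $2$, and the velocities are as follows.

| node | signs of $s$ | $\dot s_1$ | $\dot s_2$ | $\dot z$ | $\dot w$ |
|---|---|---|---|---|---|
| $[0,2]$ | $-,+$ | $-1$ if $z>0$; $-\bar\alpha$ if $z<0$ | $-1$ | $-\alpha$ | $\bar\beta$ |
| $[0,1]$ | $-,-$ | $\alpha$ if $z>0$; $1$ if $z<0$ | $-1$ | $-\bar\alpha$ | $\bar\beta$ |
| $[1,1]$ ($z>0$) | $+,-$ | $\alpha$ | $\bar\beta$ | $-\bar\alpha$ | $\beta$ |
| $[1,2]$ ($z>0$) | $+,+$ | $-1$ | $\bar\beta$ | $-\alpha$ | $\beta$ |
| $[2,1]$ ($z<0$) | $+,-$ | $1$ | $\beta$ | $-\bar\alpha$ | $-1$ |
| $[2,2]$ ($z<0$) | $+,+$ | $-\bar\alpha$ | $\beta$ | $-\alpha$ | $-1$ |

So $z$ decreases, and vanishes at a single time $t_*$. Until then $s$, which starts at $(-r,0)$, runs around the quadrilateral
$$(0,r)\to(-r,0)\to(0,-r/\alpha)\to(r/\bar\beta,0)\to(0,r).$$
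The sides take times $r$, $r/\alpha$, $r/(\alpha\bar\beta)$, $r/\bar\beta$. Along them $z$ drops by
$$\alpha r,\qquad \bar\alpha r/\alpha,\qquad \bar\alpha r/(\alpha\bar\beta),\qquad \alpha r/\bar\beta .\tag{4}$$
One turn around $Q_k$ therefore acts as
$$(r,z,w)\mapsto(r,\;z-Z_kr,\;w+W_kr),\qquad W_k=\frac{(1+\alpha)(1-\beta\bar\beta)}{\alpha\bar\beta}.\tag{5}$$

Parametrise the quadrilateral by the drop in $z$ from the vertex $(0,r)$, divided by $Z_kr$. By the definition of $\phi$, at time $t_*$ the point $s$ has reached $(0,r)$ exactly $n$ times and has parameter $\theta$. By (4), the first two sides correspond to $\Theta_k^0$, the third to $\Theta_k^1$ and the fourth to $\Theta_k^2$. If $\delta=0$, two gaps vanish at $t_*$, which gives the first claim. Assume now that $\delta>0$.

After $t_*$, the point $s$ turns in the same sense along a level set of
$$H(s)=\beta s_1^++s_1^-+\bar\alpha s_2^++s_2^- .$$
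At the vertices of the quadrilateral, $H/r$ equals $\bar\alpha,\ 1,\ 1/\alpha,\ \beta/\bar\beta$. It is affine on each side, and by (4) it has the same slope on the first two. Hence $H(s(t_*))=\rho_k(\theta)r$.

Within a further time $O(r)$, the broken line passes from $[0,1]$ to $[2,1]$. This is $E_{k+1}$, and the itinerary is as stated. Since $w(t_*)\ge w(0)+(n-1)W_kr$, we have $w(t)\ge w(0)$ throughout if $N_0$ is large. This justifies the use of the table.

At the last crossing,
$$r'=v_1-v_2=H,\qquad z'=v_2-v_0=w(0)+nW_kr+O(r),\qquad w'=u_2-u_1=|z|=O(r).$$
As $W_k/Z_{k+1}=\kappa_k$, we obtain the formulas for $r'$ and $\phi'$ and the upper bound for $w'$.

It remains to bound the gaps, which are
$$|s_1|,\qquad |s_2|,\qquad |z|+s_1^-,\qquad w+s_2^+ .$$
Let $\mathcal T=\{s_1=0\}\cup\{s_2=0,\ s_1\ge0\}$. At time $t_*$ we have $\operatorname{dist}(s,\mathcal T)\ge cr\delta$. Since $|\dot z|\ge c$ and $|\dot s|\le C$, it follows that
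$$|z|+\operatorname{dist}(s,\mathcal T)\ge cr\delta$$
throughout the stage. Also $|s|\ge cr$. So any two of the first three gaps have sum at least $cr\delta$, while the fourth is at least $w(0)$. This gives the bound on the depths and the lower bound for $w'$. □

### 4.2 Prescribed windings

Let $\mathcal B(n_0)\subset\Pi_{E_0}$ be the compact set given by $r,w\in[1,2]$ and $n_0\le\phi\le n_0+1$. Fixing $r$ and $w$ gives a *segment* of $\mathcal B(n_0)$.

For a broken line starting in $\mathcal B(n_0)$, a subscript $k$ denotes the value at the start of stage $k$. As long as $n_k\ge N_0$ and $\delta_k>0$, Proposition 4.1 applies with $w_k\le C_0r_k$ and gives
$$r_{k+1}=\rho_k(\theta_k)r_k,\qquad \Big|\phi_{k+1}-\frac{\kappa_kn_k}{\rho_k(\theta_k)}\Big|\le C_1 .\tag{6}$$
After enlarging $N_0$, it follows that
$$cn_k\le n_{k+1}\le Cn_k,\qquad r_{k+1}n_{k+1}=\kappa_k\,r_kn_k\,\big(1+O(1/n_k)\big).\tag{7}$$

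Call $K\subset\mathcal B(n_0)$ *tame* if there is $\tau>0$ such that all its points satisfy
$$n_k\ge N_0\quad\text{and}\quad r_k\delta_k\ge\tau(k+1)^2\qquad\text{for all }k\ge0 .$$

**Lemma 4.2.** *Given $\zeta>0$, for $N$ large every $(\zeta,N)$-admissible code is realised by a point of $\mathcal B(n_0)$. Given also $1\le\mu<\sqrt\lambda$, we can choose $N$ so that, for each $M$, the points of $\mathcal B(n_0)$ with an infinite admissible code satisfying $n_k\le M\mu^k$ form a tame set.*

*Proof.* Starting from a segment $J_0$, we construct nested compact intervals $J_k$. On $J_k$ the first $k$ stages have the prescribed code, and $\phi_k$ is continuous with image $[n_k,n_k+1]$.

By admissibility, $J_k$ has a compact subinterval on which $\theta_k$ stays in the interior of $\Theta_k^{\sigma_k}$ and $\kappa_k/\rho_k(\theta_k)$ takes both values $n_{k+1}/n_k\pm\zeta/2$. There $\phi_{k+1}$ is continuous. By (6), its image contains $[n_{k+1},n_{k+1}+1]$ if $\zeta N/2\ge C_1+1$. This gives $J_{k+1}$. For an infinite code, take a point of $\bigcap J_k$. For a finite code, choose the last $\theta_k$ in the interior of $\Theta_k^{\sigma_k}$.

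For any point with an infinite admissible code, (6) shows that $\kappa_k/\rho_k(\theta_k)$ is at least $\zeta/2$ from the endpoints of $I_k^{\sigma_k}$. Thus $\delta_k\ge c\zeta$. Fix $\mu<\mu_1<\sqrt\lambda$. For $N$ large, (7) gives $r_kn_k\ge c\mu_1^k$. Hence $r_k\ge(c/M)(\mu_1/\mu)^k$, which proves tameness. □

### 4.3 Distribution of the windings

Call $\sigma$ *nondegenerate* at stage $k$ if $\rho_k$ is not constant on $\Theta_k^\sigma$. This always holds for $\sigma=0$. It holds for $\sigma=1$ if $\alpha\beta\ne\bar\beta$, and for $\sigma=2$ if $\epsilon_x+\epsilon_y>0$.

Fix a segment, and a large constant $N_1\ge N_0$ to be chosen below. The open segment is the *cell* of level $0$. Let $J$ be a cell of level $k$ with $n_k\ge N_1$, and let $J^\sigma$ be the part of $J$ where $\theta_k$ is in the interior of $\Theta_k^\sigma$. For each nondegenerate $\sigma$ and each integer $n$ with $(n,n+1)\subset\phi_{k+1}(J^\sigma)$, the set
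$$J^\sigma\cap\phi_{k+1}^{-1}\big((n,n+1)\big)$$
is a cell of level $k+1$, called a *child* of $J$.

**Lemma 4.3.** *If $N_1$ is large, every cell $J$ of level $k$ with $n_k\ge N_1$ is an interval with the following properties.*

*(i) The map $\theta_k:J\to(0,1)$ is a diffeomorphism whose derivative has modulus $|J|^{-1}(1+O(1/n_k))$.*

*(ii) Each child is an interval of length between $c|J|/n_k$ and $C|J|/n_k$.*

*(iii) If all three $\sigma$ are nondegenerate, the children cover all of $J$ except for length $C|J|/n_k$.*

*Proof.* We prove at the same time, by induction, that the oscillation of $\log r_k$ on $J$ is at most $C_2/n_k$. This holds at level $0$, where $r_0$ is constant. The constant $C_2$ is chosen below, and then $N_1\ge C_2$.

The first $k$ stages have constant itinerary on $J$, so $r_k$ and $z_k$ are affine functions there. The derivative of $\phi_k$ is therefore a constant multiple of $r_k^{-2}$. This gives (i).

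In the rest of the proof we use only that $r_k$ varies on $J$ by a factor of at most $e$. The constants below are thus independent of $C_2$.

We have $|J^\sigma|\ge c|J|$. On $J^\sigma$ the derivative of $\phi_{k+1}$ is a constant multiple of $r_{k+1}^{-2}$, so it varies by a bounded factor. For nondegenerate $\sigma$, (6) shows that $\phi_{k+1}(J^\sigma)$ has length between $cn_k$ and $Cn_k$. The derivative is therefore comparable to $n_k/|J|$. This gives (ii). It also gives (iii), since only two end pieces of each $J^\sigma$ and finitely many points are lost.

On a child, both $\theta_k$ and $\log r_k$ have oscillation at most $C/n_k$, because of (ii) and because $r_k$ is affine on $J$. By (6) and (7), the oscillation of $\log r_{k+1}$ is then at most $C/n_{k+1}$. Take $C_2$ to be this last constant. □

## 5 Dynamics near the heteroclinic network in the RSP game

### 5.1 Passage by a node

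**Lemma 5.1.** *There are a constant $L_0$ and vectors $o_\gamma$ parallel to the walls $\Pi_\gamma$ such that the following hold.*

*(i) Let $(\gamma,\gamma')$ be a path with linear map $P$. Suppose that $p\in\Pi_\gamma$ and $Pp\in\Pi_{\gamma'}$ have depth at least $L\ge L_0$. Then the trajectory of (2) through $p-o_\gamma$ $(Ce^{-L/2})$-follows $(\gamma,\gamma')$ and crosses both walls transversally. Writing its second crossing as $\hat Pp-o_{\gamma'}$, we have*
$$|\hat Pp-Pp|\le Ce^{-L/2},\qquad\|D\hat P(p)\|\le C.$$
*The same holds in backward time, for $\hat P^{-1}$ and $P^{-1}$.*

*(ii) Suppose that a trajectory $\eta$-follows a path of $m$ connections, with $\eta$ small in terms of $m$. Then the broken line from its first crossing has this path as itinerary, and corresponding crossings are within $C^m$ of each other.*

*Proof.* Use the gaps $g=(g_1,\dots,g_4)$ as coordinates in the chamber of the node $\xi$ between $\gamma$ and $\gamma'$, with $g_1=0$ on $\Pi_\gamma$ and $g_2=0$ on $\Pi_{\gamma'}$. Write $f_\xi=(f_1,\dots,f_4)$. All $f_i$ are nonzero, and $f_1>0>f_2$.

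Let $\xi_i$ be the node across $g_i=0$, and put $d_i=f_{\xi_i}-f_\xi$. The $i$th component of $d_i$ is zero, because a player's scores are driven only by the opponent. If $\pi_i\le e^{-g_i}$ is the probability of the action with gap $g_i$, then (2) reads
$$\dot g=f_\xi+\sum_i\pi_id_i,\qquad \pi_i=\frac{e^{-g_i}}{1+e^{-g_i}}+O\Big(\sum_{j\ne i}e^{-g_i-g_j}\Big).\tag{8}$$
In particular $\dot g_i=f_i+O(\sum_{j\ne i}e^{-g_j})$. Define
$$h(g)=g+\sum_i f_i^{-1}\log(1+e^{-g_i})\,d_i .$$
On the closed chamber we then have
$$h(g)=g+O(1),\qquad\frac{d}{dt}h(g)=f_\xi+O\Big(\sum_{i<j}e^{-g_i-g_j}\Big).\tag{9}$$

Set $o_\gamma=f_1^{-1}(\log2)\,d_1$ and $o_{\gamma'}=f_2^{-1}(\log2)\,d_2$. Seen from the other side of a wall, both $f_i$ and $d_i$ change sign. So these vectors depend only on the connection.

(i) Let $l(t)=p+tf_\xi$, with $l(T)=Pp$. On $[0,T/2]$ the components $l_2,l_3,l_4$ are at least $L/2$. On $[T/2,T+1]$ the components $l_1,l_3,l_4$ are at least $L/2-C$. All components are at least $-C$ and have nonzero slope. Hence
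$$\int_0^{T+1}e^{-l_i-l_j}\,dt=O(e^{-L/2})\qquad(i\ne j).$$

Let $g(0)=p-o_\gamma$, so that $h(g(0))=p+O(e^{-L})$. As long as $t\le T+1$, the trajectory is in the chamber, and $|h(g)-l|\le1$, we have $g=l+O(1)$. Then (9) gives
$$h(g(t))=l(t)+O(e^{-L/2}).$$
So, for $L_0$ large, the condition $|h(g)-l|\le1$ is never the first to fail.

For $t\le T/2$, the gaps $g_2,g_3,g_4$ are large and $\dot g_1\ge f_1/2$. For $t\ge T/2$, the gaps $g_1,g_3,g_4$ are large, $\dot g_2\le f_2/2$, and
$$g_2=h_2(g)+O(e^{-L/2})=f_2\cdot(t-T)+O(e^{-L/2}).$$
The trajectory therefore leaves through $\Pi_{\gamma'}$ at time $T+O(e^{-L/2})$. At that point $g+o_{\gamma'}=Pp+O(e^{-L/2})$.

The derivative of the vector field is $O(\sum_i e^{-g_i})$, whose integral along the passage is bounded. Gronwall's inequality and uniform transversality give $\|D\hat P\|\le C$. The argument is unchanged in backward time.

(ii) During each passage, three gaps exceed $\log(1/(3\eta))$ at any time. By (9), each component of $h(g)$ is then monotone, has speed at least $|f_i|/2$, and is at least $-C$. Hence $\int e^{-g_i}dt\le C$. By (8), successive crossings $q,q'$ satisfy $|q'-Pq|\le C$.

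So the images of the first crossing under the linear maps stay within $C^m$ of the true crossings. These have depth at least $\log(1/(3\eta))$, so for small $\eta$ the images lie in the walls. □

### 5.2 From broken lines to trajectories

**Proposition 5.2.** *Let $K$ be a nonempty tame set and $\eta>0$. Let $G$ be the set of initial conditions whose trajectory $\eta$-follows the itinerary of a point of $K$ and has $\omega$-limit set $\Sigma$.*

*(i) The itinerary of every point of $K$ occurs in $G$.*

*(ii) If the $n_k$ are uniformly bounded on $K$, then $\dim G\ge1+\dim K$.*

*(iii) Suppose that $K$ is compact, has positive volume, and that each itinerary occupies a null subset of $K$. Then $G$ contains a set of positive Lebesgue measure in which each path occupies a null set.*

*Proof.* In this proof the constants may depend on $K$. Replace $K$ by $\Lambda K$, where $\Lambda$ is a large number on which the constants do not depend. For $p\in\Lambda K$, let $p_0=p$ and $p_m=P_mp_{m-1}$ be the successive crossings. Let $k(m)$ be the stage containing the $m$th passage, with $k(0)=0$. We need three bounds.

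- By Proposition 4.1 and tameness, crossings in stage $k$ have depth at least $c\Lambda(k+1)^2$.
- By (7), stage $k$ has at most $4n_k+6\le C^{k+1}$ passages.
- The positive and negative powers of the map (5) grow linearly. So a product of consecutive $P_m^{-1}$ within stages $0,\dots,k$ has norm at most $\prod_{j\le k}(Cn_j)\le e^{C(k+1)^2}$.

Say that $q$ *shadows* $p$ if the points $q_0=q$ and $q_m=\hat P_mq_{m-1}$ satisfy
$$|q_m-p_m|\le e^{-(k(m)+1)^2}\tag{10}$$
for all $m$. For $\Lambda$ large, Lemma 5.1 then shows that the trajectory through $q-o_{E_0}$ $\eta$-follows the itinerary of $p$ and converges to $\Sigma$. It crosses every wall infinitely often, at depths tending to infinity. Its $\omega$-limit set thus contains the midpoint of every connection. Being closed and invariant, that set is $\Sigma$.

(i) Fix $M$. Put $q_M=p_M$ and define $q_{m-1}=\hat P_m^{-1}q_m$ backwards. As long as $|q_m-p_m|\le1$, Lemma 5.1 gives
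$$q_{m-1}-p_{m-1}=P_m^{-1}(q_m-p_m)+O\big(e^{-c\Lambda(k(m)+1)^2}\big).$$
Summing the errors with the three bounds above, we obtain by descending induction
$$|q_m-p_m|\le\sum_{j\ge k(m)}e^{(C-c\Lambda)(j+1)^2}.$$
For $\Lambda$ large this implies (10) for all $m\le M$. Write $\Psi_M(p)=q_0$. By continuity of the maps $\hat P_m$, any accumulation point of $\Psi_M(p)$ as $M\to\infty$ shadows $p$.

(ii) Let $q,q'$ shadow $p,p'$, and put $\Delta=|q-q'|$. The map $\hat P_{m+1}$ is defined and $C$-Lipschitz on the ball of radius $2$ about $p_m$. By induction, the two itineraries agree up to step $m$ and $|q_m-q'_m|\le C^m\Delta$, as long as $C^m\Delta\le1$. The $n_k$ are bounded, so $k(m)+1\ge cm$. Then (10) gives
$$|p-p'|\le C^m\big(C^m\Delta+2e^{-cm^2}\big).$$
If $\Delta=0$, letting $m\to\infty$ gives $p=p'$. For small $\Delta>0$, the choice $m=\lceil\sqrt{c^{-1}\log(1/\Delta)}\,\rceil$ gives $|p-p'|\le\Delta^{1-o(1)}$.

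So $q\mapsto p$ is a well-defined map of the set of shadows onto $\Lambda K$, and it is Hölder with every exponent less than $1$. The set of shadows therefore has dimension at least $\dim K$. Flowing it for a short time, transversally to the wall, adds one.

(iii) Normalise the volume on each wall as the flux of $f_\xi$, which is the same for both adjacent chambers. The maps $P_m$ and the translations by $o_\gamma$ preserve this volume. The Poincaré maps of (2) preserve the flux of (2), since (2) is divergence free. At large depth the two fluxes differ by a factor of at most $2$. Hence $\Psi_M$ locally changes volume by a factor of at most $4$, for every $M$.

Moreover $\Psi_M$ is injective. Indeed, the trajectory associated with $\Psi_M(p)$ determines the first $M$ passages and the point $p_M$, and these determine $p$. So the image under $\Psi_M$ of the volume on $\Lambda K$ has density at most $4$.

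Let $\varpi$ be a weak limit point of the images of that volume under $p\mapsto(p,\Psi_M(p))$. These measures are supported in a fixed compact set. The first marginal of $\varpi$ is the volume on $\Lambda K$. The second marginal $\nu$ has density at most $4$.

Each point $(p,q)$ of the support of $\varpi$ is a limit of points $(p^M,\Psi_M(p^M))$ along a sequence $M\to\infty$. The broken line of $p$ is regular, so any finite part of its itinerary is eventually shared by $p^M$. Passing to the limit in (10) shows that $q$ shadows $p$.

Thus $\nu$ is a nonzero absolutely continuous measure carried by shadows, and it gives mass zero to each path. Take the shadows at which its density is positive, translate them by $-o_{E_0}$, and flow them for a short time. □

### 5.3 Switching near the network

**Theorem 5.3.** *Let $\epsilon_x,\epsilon_y\in(-1,1)$ and $\zeta>0$.*

*(i) Let $\epsilon_x+\epsilon_y>0$ and $1\le\mu<\sqrt\lambda$. For $N$ large, every infinite winding path with a $(\zeta,N)$-admissible code and $\sup_k n_k\mu^{-k}<\infty$ is followed, by trajectories with $\omega$-limit set $\Sigma$.*

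*(ii) For $N$ large, every finite winding path with a $(\zeta,N)$-admissible code is followed.*

*(iii) Conversely, if a winding path with all $n_k\ge N_0$ is followed, then*
$$\operatorname{dist}\big(n_{k+1}/n_k,\;I_k^{\sigma_k}\big)\le C/n_k\qquad\text{for }k\ge1 .$$

*(iv) Let $\epsilon_x+\epsilon_y<0$. For $N$ large, no infinite winding path with bounded $n_k\ge N$ is followed.*

*Proof.* Part (i) follows from Lemma 4.2 and Proposition 5.2(i). For (ii), multiply the broken line of Lemma 4.2 by a large number and apply Lemma 5.1(i) finitely many times.

For (iii), Lemma 5.1(ii) shows that each finite initial part of the path is the itinerary of a regular broken line. By (4) and (5), completing $n_k$ turns forces $\phi_k\ge n_k$. So Proposition 4.1 applies, and it gives $\lfloor\phi_k\rfloor=n_k$ and $\theta_k\in\Theta_k^{\sigma_k}$. It also gives $w_k\le C_0r_k$ for $k\ge1$. Hence (6) holds for $k\ge1$, and the claim follows.

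For (iv), suppose that a trajectory $\eta$-follows such a path. Let $\hat r_k$ be its coordinate $r$ at the start of stage $k$. For $\eta$ small in terms of $\sup n_k$, we can apply Lemma 5.1(ii) to the four stages $k-1,\dots,k+2$, for every $k\ge1$. As in (iii), the resulting broken line satisfies (7) in stages $k$ and $k+1$. Therefore
$$n_{k+2}\hat r_{k+2}\le\lambda(1+C/N)\,n_k\hat r_k+C',$$
where $C'$ depends on $\sup n_k$ but not on $k$ or $\eta$. Choose $N$ with $\lambda(1+C/N)<1$. Then $\limsup\hat r_k$ is bounded independently of $\eta$. For small $\eta$ this contradicts $\hat r_k\ge\log(1/(3\eta))$. □

By (iii), the intervals $I_k^\sigma$ cannot be enlarged. Part (i) with $\mu=1$, together with Lemma 3.3, gives the following.

**Corollary 5.4.** *If $\epsilon_x+\epsilon_y>0$ and $n$ is large, every infinite winding path satisfying (3) is followed. Thus, for every $d$, the followed paths include a family coded by all sequences on $d$ symbols. The number of followed paths of length $m$ grows exponentially with $m$.*

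### 5.4 Abundance of switching

**Theorem 5.5.** *Let $\epsilon_x+\epsilon_y>0$ and $\eta>0$. The initial conditions whose trajectory has $\omega$-limit set $\Sigma$ and $\eta$-follows a path that is not eventually periodic form a set of Hausdorff dimension $4$.*

*Proof.* For large $n$, let $K$ be the set of points of $\mathcal B(n)$ whose code is infinite and satisfies (3), and whose itinerary is not eventually periodic. By Lemmas 3.3 and 4.2, $K$ is tame.

Fix a segment and keep only the cells compatible with (3). By (6) and admissibility, each has at least $cn$ such children, and their closures lie inside it. By Lemma 4.3, each child has relative length between $c/n$ and $C/n$.

Divide a unit mass equally among the children at each level. A cell of level $k$ then has mass at most $(cn)^{-k}$, and length at least $(c/n)^k$ times that of the segment. An interval shorter than this meets at most two cells of level $k$. By the mass distribution principle, the limit set has dimension at least
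$$d_n=\frac{\log(cn)}{\log(n/c)} .$$
Only countably many of its points have eventually periodic itineraries.

This holds on every segment, so $\dim K\ge2+d_n$. By Proposition 5.2(ii), the set in the theorem has dimension at least $3+d_n$. Finally $d_n\to1$ as $n\to\infty$. □

Let $U_0,U_1,\dots$ be independent random variables, uniformly distributed on $(0,1)$.

**Theorem 5.6.** *Assume that*
$$0<\chi<\log\lambda,\qquad ab\ne\bar a,\qquad ab\ne\bar b.\tag{11}$$
*For every $\eta>0$ there is a set $G$ of initial conditions of positive Lebesgue measure with the following properties.*

*(i) Every trajectory starting in $G$ $\eta$-follows an infinite winding path and has $\omega$-limit set $\Sigma$.*

*(ii) Its winding numbers satisfy $\frac1k\log n_k\to\frac12(\log\lambda-\chi)$. In particular the path is not eventually periodic.*

*(iii) For every $m$, the empirical distribution of the vectors $(n_{2j+i+1}/n_{2j+i})_{0\le i<m}$, $j=0,1,\dots$, converges to the law of $(\kappa_i/\rho_i(U_i))_{0\le i<m}$.*

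*(iv) Each single path is followed only by a null subset of $G$.*

*Conditions (11) define an open set of payoffs that contains $\epsilon_x=\epsilon_y=1/3$.*

*Proof.* By (11) we have $\lambda>1$, and all $\sigma$ are nondegenerate. Fix a segment of $\mathcal B(n_0)$, with $n_0$ large.

*Step 1: a random sequence of cells.* Let $J_0$ be the open segment. Given $J_k$, take the point at relative position $U_k$ in $J_k$, oriented so that $\theta_k$ increases. Let $J_{k+1}$ be the child containing this point. Stop if there is none, or if $n_k<N_1$.

Each cell $J$ is visited with probability $|J|/|J_0|$. So $(J_k)$ has the same law as the sequence of cells containing a uniformly chosen point of the segment. By Lemma 4.3(i) and (ii), we have $\theta_k=U_k+O(1/n_k)$ throughout $J_{k+1}$. There (6) gives
$$\log\frac{r_{k+1}}{r_k}=\log\rho_k(U_k)+O\Big(\frac1{n_k}\Big),\qquad
\log\frac{n_{k+1}}{n_k}=\log\frac{\kappa_k}{\rho_k(U_k)}+O\Big(\frac1{n_k}\Big).\tag{12}$$

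*Step 2: with probability at least $1/2$, the sequence never stops.* Put $D=\frac14(\log\lambda-\chi)>0$. By the strong law of large numbers,
$$\frac1k\sum_{j<k}\log\frac{\kappa_j}{\rho_j(U_j)}\to2D\qquad\text{almost surely}.$$
So there is $M$, independent of $n_0$ and of the segment, such that the event
$$\mathcal E=\Big\{\sum_{j<k}\log\frac{\kappa_j}{\rho_j(U_j)}\ge Dk-M\ \text{ for all }k\Big\}$$
has probability at least $3/4$.

Let $m_k=n_0e^{Dk-M-1}$. Take $n_0$ so large that $m_0\ge N_1$ and $C\sum_k1/m_k\le1/4$, where $C$ bounds the constants in (12) and in Lemma 4.3. On $\mathcal E$, induction with (12) gives $n_k\ge m_k$ for as long as the sequence is defined.

By Lemma 4.3(iii), the probability of stopping at level $k$ with $n_k\ge m_k$ is at most $C/m_k$. Hence, with probability at least $1/2$, the sequence is infinite and $n_k\ge m_k$ for all $k$.

*Step 3: asymptotics.* On this event the errors in (12) are summable. The strong law then gives, almost surely, the limit in (ii) and
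$$\tfrac1k\log r_k\to\chi/2>0.$$
The ergodic theorem for the shift by two places of $(U_k)$ gives (iii).

By the Borel–Cantelli lemma, for all large $k$ the variable $U_k$ is at least $k^{-2}$ from the endpoints of the $\Theta_k^\sigma$. Hence $\delta_k\ge k^{-2}/2$ for all large $k$. As every $\delta_k$ is positive and $r_k$ grows exponentially,
$$\inf_k\ r_k\delta_k/(k+1)^2>0 .$$

*Step 4: passage to the flow.* These properties hold on at least half of every segment. By Fubini's theorem they hold on a subset of $\mathcal B(n_0)$ of positive volume. That subset is a countable union of tame Borel sets, so it contains a compact tame set $K$ of positive volume.

The cells shrink to points and are determined by the code. So each itinerary occupies at most one point of $K$ on each segment, and hence a null subset of $K$. Proposition 5.2(iii) now yields a set $G$ satisfying (i) and (iv). Properties (ii) and (iii) depend only on the path, so they hold on $G$.

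*Step 5: the payoffs.* Both $\chi$ and $\lambda$ are continuous in $(a,b)$, so (11) is an open condition. For $\epsilon_x=\epsilon_y=1/3$ we have $a=b=2/3$, so $ab=4/9\ne1/3=\bar a=\bar b$. The intervals $\Theta_k^\sigma$ have lengths $\frac7{28},\frac9{28},\frac{12}{28}$, and $\rho_k$ takes the values $\frac13,\frac32,2,\frac13$ at their endpoints. Integration gives
$$\chi=\tfrac{171}{35}\log2-\tfrac{34}{35}\log3-2=0.319\ldots,\qquad\log\lambda=2\log\tfrac54=0.446\ldots$$
So (11) holds. □

## 6 Concluding remarks

The existence of paths that are not followed does not exclude chaos near a network. In the RSP game with $\epsilon_x+\epsilon_y>0$, the players can alternate between two actions each for a prescribed number of rounds, move on to the next square, and continue in this way for ever, while play approaches the network.

Under (11) this happens with positive probability. The inequality $\chi>0$ makes typical winding trajectories approach the network, and $\chi<\log\lambda$ keeps their winding numbers large. Sequences of play that mix the elementary cycles therefore attract, collectively, a set of positive measure. This is a form of stability that the conjecture in [5] did not anticipate. It is consistent with the result of [3] that only countably many paths can attract positive measure individually.

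Three questions are not settled here. We do not know whether a single aperiodic path can attract positive measure. We have not shown that the inequalities on $\chi$ in (11) are necessary. Finally, for $\epsilon_x+\epsilon_y<0$, Theorem 5.3(iv) leaves open chaotic switching along infinite paths of other kinds.
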